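# Noise Distributions That Act as Heat in Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which noise distributions Simulated Annealing, run on noisy cost observations with its usual acceptance rule, has the equilibrium of the undisturbed algorithm at another temperature. Both costs are observed afresh in each step, and the difference of the two errors has a symmetric distribution that does not depend on the state. For each control parameter $c>0$ and each $T>c$, exactly one such distribution yields the Gibbs distribution at temperature $T$ for all cost functions on all finite connected regular graphs. It is the law of the difference of two independent copies of $T\log B$, where $B\sim\mathrm{Beta}(1,T/c-1)$. For every other nonzero symmetric noise, there are cost functions on cycles for which nearly all solutions are optimal, yet nearly all stationary mass lies on the worst ones. With log-Beta noise matched to a sufficiently slow cooling schedule, convergence to the global optimizers holds however slowly the variance decreases to zero. Finally, we determine the continuous reversible acceptance rules for which arbitrarily weak noise can act as heat.

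**Key words:** Simulated Annealing, noisy cost functions, Gibbs distribution, peakedness, infinite divisibility.

## 1 Introduction

Simulated Annealing (Kirkpatrick, Gelatt and Vecchi [12]) searches for a minimizer of a cost function $f$ on a finite set $S$ by a random walk on a neighborhood graph. Gutjahr and Pflug [9] studied the algorithm when $f$ is only observable up to a random error. One step, with control parameter $c>0$, then reads:

```
procedure NoisyStep (i, c)
begin
    choose j uniformly from S_i;
    observe y := f(i) + ε and y' := f(j) + ε';
    with probability min(1, exp((y − y')/c)) set i := j
end.
```

We use the following conventions.

- The neighbor sets $S_i$ define a connected undirected graph in which all nodes have the same degree $D\ge1$. Such a graph, together with a cost function, is called an *instance*.
- The errors are drawn afresh in each step.
- Unless stated otherwise, the distribution of $Z=\epsilon'-\epsilon$ does not depend on $i,j$ and is symmetric around zero, as in Theorem 4.1 of [9]. This holds whenever all errors are independent and identically distributed.

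The convergence theory treats $Z$ as a perturbation that has to be made small. Gelfand and Mitter [8] allow normal errors whose standard deviation in step $k$ is $\sigma_k=o(c_k)$. Gutjahr and Pflug allow any symmetric noise that is more peaked than a normal one with $\sigma_k=O(k^{-\gamma})$, $\gamma>1$. Bouttier and Gavra [3] obtain convergence rates for averages of bounded observations, with any polynomial decay of the variance.

However, noise and temperature do a similar job: both cause uphill moves to be accepted. This article asks *when noise is exactly the same as a higher temperature*, in the sense that the stationary distribution is a Gibbs distribution in every instance.

Section 3 gives the complete answer. For each $c$ there is a one-parameter family of such noise distributions. For example, exponential errors with standard deviation $2c$ exactly double the temperature. Every noise outside this family, including normal noise of arbitrarily small variance, concentrates the chain on the global *maximizers* of some instance. Section 4 shows that noise from the family needs no rate of decay for annealing to converge, and that replacing it by more peaked noise can destroy convergence. Section 5 treats other acceptance rules, where the existence of weak noise acting as heat turns out to be equivalent to infinite divisibility.

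The closest earlier result concerns the greedy limit $c=0$. There the acceptance probability is simply the distribution function of $Z$, so logistic $Z$, which arises from Gumbel errors, gives Barker's rule. This is classical in choice theory (see Yellott [16]) and was recently applied to noisy search by Li [13]. Ball, Fink and Bowler [1] showed that normal noise does the same approximately. For $c>0$, Doll and Freeman [7] examined the loss of detailed balance under noise, while Ceperley and Dewing [5] and the authors of [1] restored it by *changing* the acceptance rule. We leave the rule unchanged. To our knowledge, neither the existence nor the uniqueness of noise acting as heat was known for this algorithm at $c>0$.

## 2 Equilibrium in the Undisturbed Case

We first collect some standard facts, in a form that also applies to the disturbed chain. A continuous function $a:\mathbb R\to(0,1]$ defines, in each instance, an irreducible Markov chain with

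$$P_{ij}=\frac1D\,a(f(j)-f(i))\qquad(j\in S_i),$$

the remaining probability being assigned to $P_{ii}$. We call $a$ *balanced at temperature* $T>0$ if

$$a(\mu)=e^{-\mu/T}a(-\mu)\qquad(\mu\in\mathbb R).\tag{1}$$

The undisturbed algorithm uses $A(\mu)=e^{-\mu^+/c}$, which is balanced at $c$. In general, we put

$$h(\mu)=\log\frac{a(-\mu)}{a(\mu)}.$$

This function is odd and continuous, and (1) says that $h(\mu)=\mu/T$.

**Lemma 2.1.** (i) If positive weights satisfy $w_j=w_i\,e^{-h(f(j)-f(i))}$ along every edge, then the chain is reversible and its stationary distribution is proportional to $w$. In particular, under (1) it is the Gibbs distribution $\pi_i\propto e^{-f(i)/T}$.

(ii) If the chain is reversible for every cost function on the triangle, then $h$ is linear.

**Proof.** The condition in (i) states that $w_iP_{ij}=w_jP_{ji}$. For (ii), take the costs $0,x,x+y$. By reversibility, the products of the transition probabilities around the triangle agree in the two directions. This gives $h(x)+h(y)=h(x+y)$, and a continuous additive function is linear. □

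## 3 Equilibrium in the Disturbed Case

With noise, the algorithm is the chain of Section 2 for

$$a(\mu)=E\,A(\mu+Z)=E\,e^{-(\mu+Z)^+/c}.\tag{2}$$

Let $T\ge c$ and $b=T/c$. For $b>1$, let $B\sim\mathrm{Beta}(1,b-1)$, that is,

$$P(B>x)=(1-x)^{b-1}\qquad(0\le x<1).$$

For $b=1$, let $B=1$. We denote by $\nu_{c,T}$ the distribution of $T\log B'-T\log B$, where $B'$ is an independent copy of $B$. It arises from independent errors distributed as $T\log B$, or as $-T\log B$, and centering the errors does not change it. Since $EB^t=\Gamma(1+t)\Gamma(b)/\Gamma(b+t)$, its moment generating function is

$$M_{c,T}(t)=\frac{\Gamma(1+Tt)\,\Gamma(1-Tt)\,\Gamma(b)^2}{\Gamma(b+Tt)\,\Gamma(b-Tt)}\qquad(|\operatorname{Re}t|<1/T).\tag{3}$$

The classification rests on three lemmas.

**Lemma 3.1.** If $Z\sim\nu_{c,T}$, then $a$ is balanced at $T$, and

$$\tfrac12e^{-\mu^+/T}\le a(\mu)\le e^{-\mu^+/T}.\tag{4}$$

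**Proof.** Put $r=e^{\mu/T}$, and let $U$ be uniform on $(0,1)$ and independent of $B,B'$. The move is accepted if $U<e^{-(\mu+Z)/c}$, that is, if $B>rB'U^{1/b}$. The variable $V=B'U^{1/b}$ has the moments

$$EV^t=\frac{\Gamma(1+t)\Gamma(b)}{\Gamma(b+t)}\cdot\frac b{b+t}=\frac{\Gamma(1+t)\Gamma(b+1)}{\Gamma(b+1+t)}.$$

Hence $V$ has the density $b(1-x)^{b-1}$ on $(0,1)$, a case of the classical product rule for Beta variables. Therefore

$$a(\mu)=P(B>rV)=b\int_0^{\min(1,1/r)}(1-x)^{b-1}(1-rx)^{b-1}\,dx.$$

The substitution $y=rx$ turns this into $r^{-1}$ times the same expression with $1/r$ in place of $r$. This is (1).

The upper bound in (4) follows from (1) and $a\le1$. For $\mu\le0$ we have $a(\mu)\ge P(Z\le0)\ge\frac12$, and (1) extends the lower bound to $\mu>0$. □

**Lemma 3.2.** Let $Z$ be symmetric, and suppose that $h(\mu)=\beta\mu$ for some real $\beta$. Then $\beta=1/T$ with $T\ge c$, and $Z\sim\nu_{c,T}$.

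**Proof.** As $\mu\to\infty$, we have $a(\mu)\to0$ and $a(-\mu)\to1$, so $\beta>0$. For $\mu>0$,

$$\tfrac12e^{-\mu/c}\le a(\mu)\le e^{-\beta\mu},$$

so $T=1/\beta\ge c$.

The function $A$ is Lipschitz, and $A(x)+cA'(x)=I(x<0)$ for $x\ne0$. Hence $a$ is Lipschitz. By dominated convergence, whenever $\pm\mu$ are not atoms of $Z$,

$$a(\mu)+ca'(\mu)=P(Z<-\mu).\tag{5}$$

Adding (5) at $\mu$ and at $-\mu$, and using symmetry, we get

$$a(\mu)+a(-\mu)+ca'(\mu)+ca'(-\mu)=1.$$

With $r=e^{\mu/T}$, equation (1) gives $a(-\mu)=ra(\mu)$ and $a'(-\mu)=-r\,(a(\mu)/T+a'(\mu))$. Thus, outside a countable set,

$$c\,(r-1)\,a'(\mu)=\bigl(1+(1-c/T)\,r\bigr)\,a(\mu)-1.\tag{6}$$

The distribution of $Z$ no longer appears in this equation. By Lemma 3.1, the function $a_0$ belonging to $\nu_{c,T}$ satisfies it too. The difference $w=a-a_0$ is bounded and Lipschitz, and almost everywhere on $(0,\infty)$,

$$(w^2)'=\frac{2\,(1+(1-c/T)\,r)}{c\,(r-1)}\,w^2\ge0.$$

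So $w^2$ is nondecreasing on $(0,\infty)$. Since it tends to zero at infinity, it vanishes there. By (5), the law of $Z$ agrees with $\nu_{c,T}$ on the negative half-line, and by symmetry everywhere. □

The next lemma amplifies any nonlinearity of $h$ by a sawtooth, a device familiar from Brownian ratchets (see Reimann [14]).

**Lemma 3.3.** Let $a:\mathbb R\to(0,1]$ be continuous, and suppose that $h$ is not linear. Then there are $x,y>0$ with the following property. For each $\eta>0$, there is a cost function on a cycle, with range $\{0,x,x+y\}$, such that a fraction at least $1-\eta$ of the nodes have cost $0$, while the nodes of cost $x+y$ have total stationary probability at least $1-\eta$.

**Proof.** Since $h$ is odd, continuous and not linear, there are $x,y>0$ with $h(x)+h(y)\ne h(x+y)$. Starting from a node of cost $0$, consider the two cost sequences

$$(x,\;x+y,\;0)\qquad\text{and}\qquad(x+y,\;x,\;0).$$

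Along the first, the weight of Lemma 2.1(i) is multiplied by $e^{h(x+y)-h(x)-h(y)}$. Along the second, it is multiplied by the reciprocal. We call the sequence whose factor $\lambda$ exceeds $1$ a *tooth*.

Form a path from $m^2$ nodes of cost $0$, followed by $m$ teeth, followed by $m$ nodes of cost $x+y$. Give the first node weight $1$, and define the other weights as in Lemma 2.1(i). The three parts have the total weights

$$m^2,\qquad O(\lambda^m),\qquad m\,\lambda^me^{-h(x+y)}.$$

As $m\to\infty$, the last part carries a fraction tending to $1$ of the weight. The first part contains a fraction $m^2/(m^2+4m)\to1$ of the nodes.

Now take two copies of the path, and join the two first nodes and the two last nodes. This gives a cycle. Each new edge joins nodes of equal cost and equal weight, so Lemma 2.1(i) applies. □

We can now state the main result.

**Theorem 3.1.** Let $c>0$, and let $Z$ be symmetric. Then exactly one of the following alternatives holds.

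(A) $Z\sim\nu_{c,T}$ for some $T\ge c$. In every instance, the chain is reversible and its stationary distribution is the Gibbs distribution at temperature $T$.

(B) The chain is not reversible for some cost function on the triangle. Moreover, for each $\eta>0$ there is a nonconstant cost function on a cycle such that a fraction at least $1-\eta$ of the solutions are global minimizers, but the global maximizers have stationary probability at least $1-\eta$.

**Proof.** If $h$ is linear, then (A) follows from Lemmas 3.2 and 2.1(i). Otherwise, (B) follows from Lemmas 2.1(ii) and 3.3. The two alternatives exclude each other, and by Lemma 3.1 every $\nu_{c,T}$ belongs to the first. □

In particular, the weak requirement that a better solution should never be less probable than a worse one already forces $Z\sim\nu_{c,T}$.

**Remark 1.** For $T=2c$, the variable $B$ is uniform, so $-T\log B$ is exponential with mean $2c$. This is the example of the Introduction. As $c\to0$ with $T$ fixed, $bB$ tends in distribution to an exponential variable, and we recover Gumbel errors.

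**Remark 2.** For $T>c$, the function (3) tends to infinity as $t\uparrow1/T$. Hence every nonzero symmetric noise with all exponential moments falls under (B). This includes all nonzero noise admitted by Theorem 4.1 of [9]. There is no conflict with that theorem, which fixes the instance and lets the noise vanish. For normal noise, $h$ is real analytic and so cannot be linear near $0$. Thus $x$ and $y$ in Lemma 3.3 can then be taken arbitrarily small.

Theorem 3.1 determines only the distribution of the *difference* of the errors. One might hope to attach different error distributions freely to different solutions. This is impossible.

**Proposition 3.1.** Let $F$ and $G$ be distributions on $\mathbb R$, and let $c,T>0$. Suppose that, with independent errors, the stationary distribution is Gibbs at $T$ for every cost function on two nodes and every assignment of error distributions from $\{F,G\}$ to the nodes. Then $F=G$.

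**Proof.** Put $\beta=1/T$. Assign the same distribution to both nodes. By Lemma 3.2, the moment generating functions $m_F,m_G$ are finite on the strip $|\operatorname{Re}t|<\beta$, and $m_F(t)m_F(-t)=M_{c,T}(t)\ne0$ there. So $Q=m_G/m_F$ is analytic on the strip.

For any assignment, let $a_{12}(\mu)=E\,A(\mu+\epsilon_2-\epsilon_1)$, and define $a_{21}$ likewise. The hypothesis says that $a_{12}(\mu)=e^{-\beta\mu}a_{21}(-\mu)$. Integrate against $e^{t\mu}$ with $0<t<\beta$. With $H(t)=\int e^{tx}A(x)\,dx$, this gives

$$H(t)\,m_1(t)\,m_2(-t)=H(\beta-t)\,m_2(\beta-t)\,m_1(t-\beta).$$

Dividing the identity for $(F,G)$ by that for $(F,F)$ yields $Q(-t)=Q(\beta-t)$. Hence $Q$ extends to an entire function of period $\beta$.

On $|\operatorname{Re}t|\le\beta/2$, write $Q(t)=m_G(t)m_F(-t)/M_{c,T}(t)$. The numerator is bounded, so (3) and Stirling's formula show that $Q$ grows at most polynomially. By periodicity and Liouville's theorem, $Q$ is a polynomial, and hence constant. Thus $Q=Q(0)=1$. □

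## 4 Convergence under Cooling

The variance of a single error $T\log B$ is

$$\sigma^2=T^2\sum_{n\ge0}\left(\frac1{(n+1)^2}-\frac1{(n+b)^2}\right).$$

This expression increases continuously from $0$ to $\infty$ as $T$ runs through $[c,\infty)$, and it decreases in $c$. Hence for each $c>0$ and $\sigma\ge0$ there is exactly one temperature $T=T(c,\sigma)$, and it is nondecreasing in both arguments. The sum is at least its first term $1-b^{-2}$. It is at most $\zeta(2)(1-b^{-2})$, because $n+b\le b(n+1)$. Therefore

$$c^2+\sigma^2/\zeta(2)\;\le\;T^2\;\le\;c^2+\sigma^2.\tag{7}$$

Let $S_{opt}$ be the set of global minimizers. Let $d^*$ be the least number such that every $i\in S$ can be joined to every element of $S_{opt}$ by a path on which $f\le f(i)+d^*$. Given Lemma 3.1, the spectral method of Holley and Stroock [10] applies to the disturbed chain. We supply the details for discrete time, using the path bounds of Diaconis and Stroock [6].

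**Theorem 4.1.** Consider an instance with nonconstant $f$. Let $T_k$ be nonincreasing, with $T_k\to0$ and $\liminf T_k\log k>d^*$. In step $k$, let the control parameter be any $c_k\in(0,T_k]$, and let $Z\sim\nu_{c_k,T_k}$. Then, for every initial distribution, the distribution $q(k)$ of the current solution converges to the uniform distribution on $S_{opt}$.

**Proof.** Assume $\min f=0$, and put $L=\max f$ and $\beta_k=1/T_k$. Let $P(k)$ be the transition matrix of step $k$, and $\pi(k)$ its Gibbs distribution. Choose $d>d^*$ such that $\beta_k\le(\log k)/d$ for large $k$.

*Step 1: the spectrum.* We omit the index $k$. Fix $i^*\in S_{opt}$ with a non-optimal neighbor. By (4), $P_{i^*i^*}$ is bounded away from zero. Also by (4), each $i$ is joined to $i^*$ by a simple path whose edges satisfy

$$\pi_lP_{ll'}\ge\frac{\min(\pi_l,\pi_{l'})}{2D}\ge\frac{\pi_i\,e^{-\beta d^*}}{2D}.$$

For $u\in\mathbb R^S$, the number $u_i-u_{i^*}$ is the sum of the differences $u_l-u_{l'}$ along this path. The number $u_i$ is an alternating sum of the terms $u_l+u_{l'}$ and of $u_{i^*}$. By reversibility,

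$$\langle u,(I\pm P)u\rangle_\pi=\tfrac12\sum_{l,l'}\pi_lP_{ll'}(u_l\pm u_{l'})^2.$$

The Cauchy–Schwarz inequality therefore gives, for both signs and with a constant $K$ independent of $k$,

$$\operatorname{Var}_\pi(u)\le Ke^{\beta d^*}\langle u,(I\pm P)u\rangle_\pi .$$

Fix $d^*/d<\gamma<\gamma'<1$. For large $n$ and $n<k\le2n$, it follows that $P(k)$ has norm at most $1-n^{-\gamma}$ on the functions of mean zero in $L^2(\pi(k))$.

*Step 2: a subsequence.* Put $v_k=\sum_iq_i(k)^2/\pi_i(k)-1$ and $e_k=e^{L(\beta_k-\beta_{k-1})}\ge1$. Since $\pi_i(k-1)\le e_k\pi_i(k)$, Step 1 yields

$$v_k\le(1-n^{-\gamma})\,e_kv_{k-1}+(e_k-1)\qquad(n<k\le2n).$$

The interval $(n,2n]$ contains $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell=\lceil n^{\gamma'}\rceil$ steps. On one of them, $\beta_k$ increases by only $\tau=O(n^{\gamma'-1}\log n)$. Before this block, $v\le\max_i1/\pi_i\le|S|(2n)^{L/d}$. At its end, therefore,

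$$v\le e^{L\tau}(1-n^{-\gamma})^\ell\,|S|(2n)^{L/d}+e^{L\tau}-1,$$

which tends to zero as $n\to\infty$. Since $\|q(k)-\pi(k)\|_1^2\le v_k$, we get $\liminf\|q(k)-\pi(k)\|_1=0$.

*Step 3: the whole sequence.* We have

$$\|q(k)-\pi(k)\|_1\le\|q(k-1)-\pi(k-1)\|_1+\|\pi(k)-\pi(k-1)\|_1.$$

The last terms are summable, because $\beta_k$ is monotone and $\|d\pi/d\beta\|_1\le2\sum_i\pi_if(i)$ decays exponentially in $\beta$. Hence $\|q(k)-\pi(k)\|_1\to0$. Finally, $\pi(k)$ tends to the uniform distribution on $S_{opt}$. □

**Remark 3.** Let $c_k\downarrow0$ with $\liminf c_k\log k>d^*$, and let $\sigma_k\downarrow0$ *arbitrarily slowly*. By (7), Theorem 4.1 applies with $T_k=T(c_k,\sigma_k)$. The rate conditions of [3], [8] and [9] are thus replaced by a condition on the shape of the noise, which depends on the ratio $\sigma_k/c_k$.

Gutjahr and Pflug pass from normal noise to any symmetric noise that is more peaked in the sense of Birnbaum [2], that is, whose absolute value is stochastically smaller. It is natural to expect that such a replacement always preserves convergence. It does not: clipping the errors can be enough to destroy it.

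**Theorem 4.2.** Consider the cycle with six nodes and costs $(0,1,2,\frac14,2,1)$. Let $T_k=d/\log(k+1)$ with $d\ge2$, and let $c_k=T_k/2$.

(i) If the errors in step $k$ are independent and exponential with mean $T_k$, then the current solution converges in probability to the global minimizer.

(ii) If each such error $\epsilon$ is replaced by $\min(\epsilon,1)$, then $Z$ remains symmetric and becomes more peaked, but the current solution converges in probability to the node of cost $\frac14$.

**Proof.** Here $d^*=7/4$, so (i) follows from Remark 1 and Theorem 4.1.

Clipping cannot increase the distance between two numbers, which proves the assertion on peakedness. For the clipped errors $\epsilon,\epsilon'$, omitting the index $k$, we have

$$a(1)\ge P(\epsilon=1)\,Ee^{-\epsilon'/c}\ge\tfrac13e^{-1/T},$$

$$a(7/4)\le e^{-7/(4c)}\,Ee^{\epsilon/c}=e^{-7/(2T)}\,(2e^{1/T}-1)\le2e^{-5/(2T)}.$$

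Downhill moves are accepted with probability at least $\frac12$.

Let $z$ be the node of cost $\frac14$. It can be reached from any other node by at most two uphill moves of size $1$ and one downhill move. It can be left only by an uphill move of size $7/4$. Hence $y_k=1-q_z(k)$ satisfies, for some $\kappa>0$ and all large $k$,

$$y_{k+3}\le(1-\kappa k^{-2/d})\,y_k+6k^{-5/(2d)}.$$

The last term is $o(k^{-2/d})$, and $\sum k^{-2/d}$ diverges along each residue class modulo $3$. Therefore $y_k\to0$. □

## 5 Generalization to Other Acceptance Rules

Lemma 3.1 may look like an accident of the Beta integral. We now identify the property of the acceptance rule that is responsible for it.

Let $A:\mathbb R\to[0,1]$ be any continuous function, not identically zero, that satisfies (1) at temperature $c$. Then $e^{x/(2c)}A(x)$ is even and at most $e^{-|x|/(2c)}$. After normalization, it is a symmetric probability density $g$. We say that a symmetric noise $Z$ *takes $A$ to temperature $T$* if $a(\mu)=E\,A(\mu+Z)$ satisfies (1).

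We use Kolmogorov's form of the Lévy–Khintchine formula (see Sato [15], Theorems 8.1 and 25.17). Let $v_0>0$. The symmetric infinitely divisible laws whose moment generating function is finite on $(-v_0,v_0)$ are exactly those with

$$\log Ee^{vX}=\int\frac{\cosh(vz)-1}{z^2}\,\rho(dz)\qquad(|v|<v_0),\tag{8}$$

where $\rho$ is a finite symmetric measure such that $\int e^{v|z|}\rho(dz)<\infty$ for all $v<v_0$. The variance is $\rho(\mathbb R)$. Here and below, integrands are extended to $z=0$ by continuity.

**Theorem 5.1.** For $A$ as above, the following statements are equivalent.

(i) The density $g\propto e^{x/(2c)}A(x)$ is infinitely divisible.

(ii) For every $T>c$, some symmetric noise takes $A$ to temperature $T$.

(iii) There are nonzero symmetric variables $Z_n\to0$ in probability, each of which takes $A$ to some temperature.

If $g$ has the measure $\rho$ in (8), then in (ii) one may take the infinitely divisible noise with the measure

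$$\rho_T(dz)=\frac{\sinh\bigl((\frac1c-\frac1T)\frac z2\bigr)}{\sinh\bigl(\frac z{2T}\bigr)}\,\rho(dz).\tag{9}$$

**Proof.** Put $\alpha=1/c$, $\beta=1/T$ and $\theta=(\alpha-\beta)/2$. Let $G$ and $M$ be the moment generating functions of $g$ and $Z$, with the value $\infty$ allowed. Both are even and nondecreasing on $[0,\infty)$, and $G$ is finite on $(-\alpha/2,\alpha/2)$. By Tonelli's theorem,

$$\int e^{t\mu}a(\mu)\,d\mu=\text{const}\cdot G(t-\alpha/2)\,M(t).$$

If $a$ satisfies (1), this transform is finite on $(0,\beta)$ and invariant under $t\mapsto\beta-t$. The converse follows from the uniqueness theorem for Laplace transforms and the continuity of $a$. Setting $t=\beta/2+v$, we see that $Z$ takes $A$ to temperature $T$ if and only if

$$\frac{M(\beta/2+v)}{M(\beta/2-v)}=\frac{G(v+\theta)}{G(v-\theta)}\qquad(|v|<\beta/2),\tag{10}$$

with all four terms finite. If $Z$ is nonzero, the left side exceeds $1$ for $v>0$. This forces $\theta>0$, that is, $T>c$.

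*(i) implies (ii) and (iii).* Let $T>c$. The factor in (9) is $O(e^{(\alpha/2-\beta)|z|})$. Hence $\rho_T$ is finite and has exponential moments of all orders below $\beta$. Let $Z$ have the law (8) with the measure $\rho_T$. Since $\cosh(x+y)-\cosh(x-y)=2\sinh x\sinh y$, the logarithms of the two sides of (10) are

$$\int\frac{2\sinh(vz)\sinh(\beta z/2)}{z^2}\,\rho_T(dz)\qquad\text{and}\qquad\int\frac{2\sinh(vz)\sinh(\theta z)}{z^2}\,\rho(dz).$$

They agree by (9), which proves (ii). For $\theta\le\beta/2$, the factor in (9) is at most $2\theta/\beta$. So the variance $\rho_T(\mathbb R)$ is positive and tends to zero as $T\downarrow c$, which proves (iii).

*Each of (ii) and (iii) implies (i).* In both cases there are noises $Z_n$ taking $A$ to temperatures $T_n>c$ with $T_n\to c$. Under (ii) this is clear. Under (iii), choose $\mu\ne0$ with $A(\mu)>0$, and note that

$$e^{\mu/T_n}=\frac{E\,A(-\mu+Z_n)}{E\,A(\mu+Z_n)}\to e^{\mu/c}.$$

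Define the finite symmetric measures

$$\rho_n(dz)=\frac{z\sinh(\beta_nz/2)}{\theta_n\,M_n(\beta_n/2)}\,P(Z_n\in dz).$$

Fix $0<v<\alpha/2$, take $n$ so large that $v<\beta_n/2$, and let $R_n$ be the common value in (10). Since $\theta_n\to0$,

$$R_n=1+2\theta_n(\log G)'(v)+o(\theta_n).$$

Moreover, $M_n(\beta_n/2+v)-M_n(\beta_n/2-v)=2E[\sinh(\beta_nZ_n/2)\sinh(vZ_n)]$. Hence

$$\int\frac{\sinh(vz)}z\,\rho_n(dz)=\frac{M_n(\beta_n/2-v)}{M_n(\beta_n/2)}\cdot\frac{R_n-1}{2\theta_n}\;\longrightarrow\;(\log G)'(v),\tag{11}$$

because the first factor lies between $1/R_n$ and $1$.

The integrand in (11) is at least $v$ and tends to infinity with $|z|$. So the measures $\rho_n$ have bounded mass and are tight, and a subsequence converges weakly to a finite symmetric measure $\rho$. Applying (11) with some $v'\in(v,\alpha/2)$ shows that the integrand for $v$ is uniformly integrable. Consequently,

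$$(\log G)'(v)=\int\frac{\sinh(vz)}z\,\rho(dz)\qquad(0<v<\alpha/2).$$

In particular, $\rho$ has exponential moments of all orders below $\alpha/2$. Integration in $v$ gives (8), so $g$ is infinitely divisible. □

**Remark 4.** For the usual rule $A(x)=e^{-x^+/c}$, the density $g$ is a Laplace density, and $\rho(dz)=|z|e^{-|z|/(2c)}dz$. By Lemma 3.2, the noise (9) is then $\nu_{c,T}$. For Barker's rule $A(x)=1/(1+e^{x/c})$, the density $g$ is a hyperbolic secant, and statement (ii) reduces to the known self-decomposability of the logistic distribution (see Cardell [4]). Hyperbolic factors of the type in (9) are familiar from transition rates in a bath of harmonic oscillators (see Ingold and Nazarov [11]).

**Remark 5.** Suppose that $A$ is positive and $g$ is not infinitely divisible. Then *every* nonzero symmetric noise that is sufficiently close to zero in probability leads to alternative (B). Indeed, for such noise $h(1)>0$, so Theorem 5.1 shows that $h$ cannot be linear, and Lemmas 2.1(ii) and 3.3 apply. An example is the nonincreasing rule

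$$A(x)=\min\bigl(1,\;e^{-(x+R)/(2c)},\;e^{-x/c}\bigr)\qquad(R>0).$$

The Fourier transform of its density $g$ has the sign of $\cos(uR)+\sin(uR)/(2cu)$. It therefore has zeros, which rules out infinite divisibility. For small $R$, this rule is uniformly close to the usual one.

## 6 Conclusion

For the usual acceptance rule, symmetric noise can be regarded as additional temperature in all instances precisely when it belongs to the log-Beta family. The resulting temperature is then close to $\sqrt{c^2+\sigma^2}$, in the sense of (7). Outside this family, small violations of detailed balance can accumulate along a path until the worst solutions are preferred. Neither the variance nor the peakedness of the noise decides between these two cases.

Our classification ranges over all cost functions and all graph sizes. A quantitative version would be useful: given the distance of a noise distribution from the family $\nu_{c,T}$, and a bound on the cost differences of neighbors, how large must an instance be before alternative (B) becomes visible? It also remains to determine for which acceptance rules the noise in Theorem 5.1(ii) is unique.
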